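# CONSTRAINT CURVATURE AND NON-CONVERGENCE OF A TRUST REGION SEQUENTIAL QUADRATIC PROGRAMMING METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract** Yamashita and Dan proved that their trust region sequential quadratic programming (SQP) method has at least one accumulation point which is a KKT point. We study how far this can be improved under their assumptions. Asymptotically, at least half of the iterates lie within any given distance of the KKT set. If the constraints are affine, every accumulation point is a KKT point.

For curved constraints, we construct a polynomial program on which the method has a whole circle of accumulation points, all but one of them infeasible. This happens from an open set of starting points, with exact Hessians, the published step rule and parameters, and an exact stopping test. The iterates that violate a constraint by at least 1 have upper density at least $1/2-1/M$, where $M\ge10$ is the step bound parameter. Hence $1/2$ is the best constant independent of $M$.

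Finally, consider a nondegenerate saddle point of an equality constrained problem, with large penalty parameters and bounded level sets. All admissible runs that accumulate there converge if and only if the second fundamental form of the feasible set vanishes there.

**Keywords:** Nonlinear programming, sequential quadratic programming, trust region, Maratos effect, counterexample

## 1. Introduction

We consider the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad g_j(x)=0\ (j\in J_E),\quad g_j(x)\ge0\ (j\in J_I), \tag{1.1}$$

where $f$ and the $g_j$ are $C^2$ functions on $\Re^n$. The trust region SQP method of Yamashita and Dan [9] builds its step from a convex QP and a linear system. It accepts any step which does not increase an exact penalty function. Theorem 4.1 of [9] states that some accumulation point is a KKT point, and says nothing about the others.

In unconstrained optimization, requiring sufficient decrease makes every accumulation point stationary [4, Theorem 6.4.6]. With simple decrease this can fail. Yuan [11] gave a one-dimensional example which cycles near three points, only one of them stationary; see [8] for a recent account. This is the closest earlier result known to us.

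Yuan's example does not apply to the method of [9]. Its iterates jump a fixed distance from almost stationary points, whereas [9] bounds each step by $M$ times the length of the convex QP step. In fact, we show that this bound and the exact Hessian together exclude all unconstrained and linearly constrained counterexamples. One might also hope that polynomial data exclude them, since several other trust region and SQP methods converge on analytic or semialgebraic problems [1, 2].

Nevertheless, the method can fail to converge on a polynomial program. The cause is the second-order constraint error behind the Maratos effect [6]. This kind of error is known to slow down local convergence [10] and to block steps of negative curvature [3]. Here it lets the iterates leave a saddle point, travel almost along a level set of the penalty function, and return, infinitely often.

Sections 2 and 3 recall the notation and the method. Section 4 strengthens the convergence theorem of [9], and Section 5 constructs the example which shows that the strengthening is sharp. Section 6 characterizes the saddle points at which the phenomenon can occur. Section 7 concludes.

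## 2. Preliminaries

Norms are Euclidean. Let $L(x,y)=f(x)-\sum_jy_jg_j(x)$, and let $S$ be the set of points which satisfy the KKT conditions of (1.1) with some multiplier. The penalty function is

$$F(x)=f(x)+\sum_{j\in J_E}\rho_j|g_j(x)|+\sum_{j\in J_I}\rho_j|\min\{0,g_j(x)\}|.$$

We obtain $F_l(x;p)$ from $F(x+p)$ by replacing $f$ and the $g_j$ with their linearizations at $x$. At iteration $k$, put $F_q(x_k;p)=F_l(x_k;p)+\frac12p^TG_kp$. We write $\Delta F_l$ and $\Delta F_q$ for $F_l-F(x_k)$ and $F_q-F(x_k)$.

The first subproblem uses a positive diagonal matrix $D_k$:

$$\begin{array}{ll}\text{minimize}&\frac12d^TD_kd+\nabla f(x_k)^Td\\ \text{subject to}&g_j(x_k)+\nabla g_j(x_k)^Td=0\ (j\in J_E),\\ &g_j(x_k)+\nabla g_j(x_k)^Td\ge0\ (j\in J_I).\end{array}\tag{2.1}$$

Let $d_k$ be its solution, $y^{SD}_{k+1}$ a multiplier, and $J_k$ its active set. The second subproblem is the linear system

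$$G_kd^N_k+\nabla f(x_k)=\sum_{j\in J_k}y^N_{k+1,j}\nabla g_j(x_k),\qquad g_j(x_k)+\nabla g_j(x_k)^Td^N_k=0\ \ (j\in J_k),\tag{2.2}$$

with $y^N_{k+1,j}=0$ for $j\notin J_k$. As in the implementation of [9], $d_k^N$ is defined by this system even when $G_k$ is indefinite. Finally, let

$$\alpha_k(p)=\min\left\{1,\ \frac{\delta_k}{\|p\|},\ \frac{-\Delta F_l(x_k;p)}{\max\{0,p^TG_kp\}}\right\},$$

where $\delta_k$ is the trust region radius and a quotient with zero denominator is $+\infty$.

## 3. Algorithm

**Algorithm TRSQP** [9]

**Step 0.** Choose $x_0$, a symmetric $G_0$, $\delta_0>0$ and $M>1$. Put $k=0$.

**Step 1.** Choose $D_k$ and solve (2.1) and (2.2). If necessary, add a positive multiple of $I$ to $G_k$ so that (2.2) is solvable and
$$\|d_k^N\|\le M\|d_k\|.\tag{3.1}$$

**Step 2.** Let $y_{k+1}=y^N_{k+1}$ if its components in $J_I$ are nonnegative, and $y_{k+1}=y^{SD}_{k+1}$ otherwise. Stop if $(x_k,y_{k+1})$ is a KKT pair.

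**Step 3.** Choose $s_k$ such that
$$\|s_k\|\le\delta_k,\tag{3.2}$$
$$\|s_k\|\le M\|d_k\|,\tag{3.3}$$
$$\Delta F_q(x_k;s_k)\le\tfrac12\Delta F_q(x_k;\alpha_k(d_k)d_k).\tag{3.4}$$

**Step 4.** Put $A_k=F(x_k)-F(x_k+s_k)$ and $P_k=-\Delta F_q(x_k;s_k)$. Halve the radius if $A_k<\frac14P_k$, double it if $A_k\ge\frac34P_k$, and otherwise keep it.

**Step 5.** Put $x_{k+1}=x_k+s_k$ if $A_k\ge0$, and $x_{k+1}=x_k$ otherwise. Put $G_{k+1}=\nabla_x^2L(x_{k+1},y_{k+1})$, increase $k$, and return to Step 1. □

We call an iteration *contracting* if it halves the radius and *expanding* if it doubles it. A *run* is an infinite sequence generated by the algorithm.

The implementation in [9, Remarks 4.3 and 4.4, Section 6.1] takes $M=10^5$ and fixes the other choices as follows.

- **(S1)** $s_k=\alpha_k(p)p$ with $p=\nu d_k+(1-\nu)d_k^N$, where $\nu$ is the first of $0,0.1,\dots,1$ for which (3.2)–(3.4) hold.
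- **(S2)** $G_0=\nabla^2f(x_0)$ and $\delta_0=100\max\{\|d_0\|,\|d_0^N\|\}$.
- **(S3)** $(D_k)_{ii}=\max\{|(G_k)_{ii}|,10^{-3}\}$, and $\rho_j$ is the largest of $10^{-6}$ and all the values $1.2|y^{SD}_j|$ computed so far.

These rules are imposed only in Section 5.

## 4. Global Convergence

We use the hypotheses of [9, Assumption 4.1], with fixed penalty parameters.

**Assumption 4.1**
**(1)** *The multipliers $y^{SD}_{k+1}$ and $y^N_{k+1}$ are bounded, and $\rho_j>|y^{SD}_{k+1,j}|$ for all $j$ and $k$.*
**(2)** *The set $\Omega=\{x\mid F(x)\le F(x_0)\}$ is compact.*
**(3)** *The matrices $D_k$, $D_k^{-1}$ and $G_k$ are bounded.*
**(4)** *The subproblems are solvable and (3.1) holds for all $k$.*

Put $l_k=-\Delta F_l(x_k;d_k)$. The proofs of Lemmas 4.1 and 4.3 of [9] show that, at any iteration with $\rho_j>|y^{SD}_{k+1,j}|$ for all $j$,

$$l_k\ge d_k^TD_kd_k+\sum_{j\in J_E}(\rho_j-|y^{SD}_{k+1,j}|)|g_j(x_k)|,\qquad \Delta F_q(x_k;\alpha_k(d_k)d_k)\le-\tfrac12\alpha_k(d_k)l_k.\tag{4.1}$$

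In a run we have $d_k\ne0$, since otherwise $d_k^N=0$ and Step 2 stops.

We measure stationarity by the continuous function $\sigma\ge0$ defined by

$$\sigma(x)^2=-\min_p\{F_l(x;p)-F(x)+\tfrac12\|p\|^2\},$$

and write $\sigma_k=\sigma(x_k)$. Below, $c$ and $C$ denote positive constants independent of $k$.

**Lemma 4.1** *Under Assumption 4.1, we have $c\sigma_k^2\le l_k\le C\sigma_k^2$, $0<\|d_k\|\le C\sigma_k$, and*

$$\|s_k\|\le C\min\{\sigma_k,\delta_k\},\qquad P_k\ge c\,\sigma_k\min\{\sigma_k,\delta_k\}.\tag{4.2}$$

*If $\sigma_k\to0$ and $x_k\to\bar x$ along a subsequence, then $\bar x\in S$.*

**Proof:** Since $|y^{SD}_{k+1,j}|<\rho_j$, the KKT conditions of (2.1) show that $d_k$ minimizes the convex function $\Delta F_l(x_k;p)+\frac12p^TD_kp$. Denote its minimum by $-\chi_k$. By (4.1), $l_k/2\le\chi_k\le l_k$.

Take $\beta\ge1$ with $\beta^{-1}I\preceq D_k\preceq\beta I$ for all $k$. Convexity gives $\Delta F_l(x_k;p/\beta)\le\Delta F_l(x_k;p)/\beta$. Applying this to the minimizers which define $\sigma_k^2$ and $\chi_k$, we get $\sigma_k^2/\beta\le\chi_k\le\beta\sigma_k^2$. This proves the bounds on $l_k$. The bounds on $d_k$ and $s_k$ follow from (4.1), (3.2) and (3.3).

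By (4.1), $\alpha_k(d_k)\ge\min\{c,\delta_k/\|d_k\|\}$ and $P_k\ge\frac14\alpha_k(d_k)l_k$. This gives the bound on $P_k$. For the last assertion, pass to the limit in the KKT conditions of (2.1), using $d_k\to0$ and the boundedness of the multipliers. □

Taylor's theorem gives $P_k-A_k\le C\|s_k\|^2$. For $k\ge1$, $G_k$ is the Hessian of the Lagrangian at bounded multipliers plus a positive semidefinite matrix. Hence we also have, uniformly in $k\ge1$,

$$P_k-A_k=F(x_k+s_k)-F_q(x_k;s_k)\le C\sum_j|s_k^T\nabla^2g_j(x_k)s_k|+o(\|s_k\|^2).\tag{4.3}$$

**Lemma 4.2** *Let Assumption 4.1 hold and let $\epsilon>0$.*

**(1)** *There is $\eta>0$ such that $\sigma_k\ge\epsilon$ implies $\delta_k\ge\eta$.*

**(2)** *All but finitely many iterations with $\sigma_k\ge\epsilon$ are contracting.*

**(3)** *There is $\epsilon'>0$ such that $\sigma_{k+1}\ge\epsilon$ implies $\sigma_k\ge\epsilon'$.*

**Proof:** (1) By (4.2) and $P_i-A_i\le C\delta_i^2$, we can choose $\eta\in(0,\delta_0]$ so that iteration $i$ is expanding whenever $\sigma_i\ge\epsilon/2$ and $\delta_i\le2\eta$. We also take $\eta$ so small that $\sigma$ varies by at most $\epsilon/2$ between points of $\Omega$ at distance at most $3\eta$.

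Suppose that $\sigma_k\ge\epsilon$ and $\delta_k<\eta$. Let $i<k$, and suppose that the iterations strictly between $i$ and $k$ are expanding. Their radii sum to less than $\eta$, and $\delta_i\le2\delta_{i+1}\le2\eta$. Thus $\|x_i-x_k\|\le3\eta$, so iteration $i$ is expanding as well. Backward induction gives $\delta_0\le\delta_k<\eta$, a contradiction.

(2) By (1) and (4.2), each non-contracting iteration with $\sigma_k\ge\epsilon$ decreases $F$ by at least a fixed amount.

(3) This follows from $\|x_{k+1}-x_k\|\le C\sigma_k$ and the uniform continuity of $\sigma$ on $\Omega$. □

**Theorem 4.1** *Let a run satisfy Assumption 4.1.*

**(1)** *For every $\epsilon>0$ there is a constant $C_\epsilon$ such that, for all $K$,*
$$\#\{k<K\mid\operatorname{dist}(x_k,S)\ge\epsilon\}\le K/2+C_\epsilon.$$

**(2)** *If all constraints are affine, or if the radii are bounded, then every accumulation point belongs to $S$.*

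**Proof:** (1) By Lemma 4.1 and compactness, $\sigma_k$ is bounded away from zero on the indices being counted. It is therefore enough to bound $N_K=\#\{k<K\mid\sigma_k\ge\epsilon\}$ for each $\epsilon>0$.

We adapt the usual count of radius increases and decreases. With $\eta$ from Lemma 4.2, put $\Lambda_k=\max\{0,\log_2(2\delta_k/\eta)\}$. This quantity increases by at most 1 in any iteration. It decreases by 1 in all but finitely many iterations with $\sigma_k\ge\epsilon$. Hence $0\le\Lambda_K\le K-2N_K+O(1)$, as required. In particular, $\liminf\sigma_k=0$.

(2) It suffices to show that $\sigma_k\to0$. Suppose instead that $\sigma_k\ge\epsilon$ infinitely often.

Let the constraints be affine. By (4.2), $P_k\ge c\|s_k\|^2$. So, after decreasing $\epsilon$, (4.3) shows that every iteration $k\ge1$ with $\sigma_k<\epsilon$ is expanding. Infinitely many $k$ satisfy $\sigma_k<\epsilon\le\sigma_{k+1}$. These iterations are expanding and have $\sigma_k\ge\epsilon'$, contrary to Lemma 4.2 (2).

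Now let the radii be bounded. Fix $m$ and take a sufficiently large $k$ with $\sigma_k\ge\epsilon$. By Lemma 4.2 (3), applied $m$ times, and Lemma 4.2 (2), the preceding $m$ iterations are contracting. Thus $\delta_{k-m}\ge2^m\eta$. Since $m$ is arbitrary, this is a contradiction. □

**Remark 4.1** Suppose that doubling is replaced by $\delta_{k+1}=\min\{2\delta_k,\delta_{\max}\}$, where $\delta_{\max}\ge\delta_0$. The proof of Lemma 4.2 still applies, because it involves only expansions which end below $\delta_0$. So with this cap, all accumulation points are KKT points under Assumption 4.1. □

## 5. A Polynomial Example

Fix $M\ge10$ and put $\lambda=1-1/M$. In our example, two coordinates move on the unit circle by angle doubling and contribute nothing to $F$. Other coordinates decay geometrically and supply the decrease of $F$. A similar use of decaying coordinates appears in counterexamples for the BFGS method [5, 7].

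Long stays near the angle 0 enlarge the radius, and the following trips around the circle use up that gain. We first choose a suitable initial angle.

**Lemma 5.1** *There are $\theta_1\in(0,2\pi)$ and positive integers $m_i$ with the following properties. Put $\theta_k=2^{k-1}\theta_1\bmod2\pi$, $k_1=1$ and $k_{i+1}=k_i+2m_i$.*

**(1)** *$0\le\theta_k\le\lambda^{k-1}/(5M)$ for $k_i\le k<k_i+m_i$.*

**(2)** *At least $(\frac12-\frac1M)k_{i+1}$ indices $k<k_{i+1}$ satisfy $\cos\theta_k\le0$.*

**(3)** *Every point of $[0,2\pi]$ is an accumulation point of $\{\theta_k\}$.*

**Proof:** Let $\ell=-\log_2\lambda<2/M$. Let $B_1,B_2,\dots$ be a list in which every finite binary word occurs infinitely often. We define the binary digits of $\theta_1/2\pi$ in consecutive blocks. Block $i$ has length $2m_i$ and begins with

$$R_i=m_i+\lceil\ell(k_i+m_i)+\log_2(10\pi M)\rceil$$

zeros. It continues with $B_i$ and is filled up with alternating digits. For fixed $k_i$,

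$$\frac{2m_i-R_i-|B_i|-1}{k_i+2m_i}\to\frac{1-\ell}2>\frac12-\frac1M\qquad(m_i\to\infty).$$

Choose $m_i$ so that this quotient is at least $\frac12-\frac1M$. In particular, the zeros and $B_i$ fit into the block.

The expansion of $\theta_k/2\pi$ starts at digit $k$. In the range of (1), we have $\theta_k\le2\pi2^{m_i-R_i}\le\lambda^{k_i+m_i}/(5M)$. If digits $k$ and $k+1$ differ, then $\theta_k\in[\pi/2,3\pi/2]$, which gives (2). The words $B_i$ give (3). □

The variables are $x=(z,t,w,v,u)\in\Re^8$, where $z=(a,b)\in\Re^2$ and $u\in\Re^3$. With $\omega=a^2+b^2-1$, define

$$\phi(z)=a-1+(\tfrac12-a)\omega+(a-\tfrac14)\omega^2+\omega^3,\qquad q(z)=1-a+(1+a)\omega.$$

Put

$$X(\theta,w)=((\cos\theta,\sin\theta),\,0,\,w,\,w^2,\,0),\qquad\hat x=X(\theta_1,1).$$

Let $e$ be the unit vector of the coordinate $v$. Choose linearly independent $c_3,\dots,c_{10}\in\Re^8$ with mean $e$ and $\|c_j-e\|<(1-\lambda^2)/3$. For instance, add to $e$ the vertices of a small simplex centered at 0 in $e^\perp$. The problem is

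$$\begin{array}{ll}\text{minimize}&f(x)=\phi(z)+\frac{1-\lambda}2w^2+\frac{1-\lambda^2}2(v^2+\|u\|^2)\\ \text{subject to}&g_1(x)=-t-q(z)\ge0,\\ &g_2(x)=1000(t+w^2)-900v\ge0,\\ &g_j(x)=c_j^T(\hat x-x)\ge0\quad(j=3,\dots,10).\end{array}\tag{5.1}$$

For positive $\rho_j$, the level sets of $F$ are compact. Indeed, $f$ is coercive in $(z,w,v,u)$, and the first two penalty terms then bound $t$ from both sides. For $0\le w\le\lambda$ we have $\|\hat x-X(\theta,w)\|\le3$ and $e^T(\hat x-X(\theta,w))\ge1-\lambda^2$. Therefore

$$g_j(X(\theta,w))>0\qquad(j\ge3,\ 0\le w\le\lambda).\tag{5.2}$$

We first analyze (5.1) under (S1), (S2) and a normalized form of (S3):

- **(S3′)** $D_k=I$, and $\rho_j$ is the largest of 1 and all the values $1.2|y_j^{SD}|$ computed so far.

The next two lemmas concern an iteration at which

$$\begin{gathered}x_k=X(\theta,w),\quad0<w\le1,\quad g_j(x_k)\ge0\ (j\ge3),\\ G_k=\nabla^2f(x_k),\quad\rho_1=\rho_2=1,\quad\delta_k\ge4.\end{gathered}\tag{5.3}$$

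We drop the index $k$ and write $\tau=1-\cos\theta\in[0,2]$.

**Lemma 5.2** *Under (5.3), $x+d=X(2\theta,\lambda w)$, the active set of (2.1) is $\{1\}$, and $y^{SD}=y^N=0$. The system (2.2) is nonsingular, (3.1) holds, and $\|d\|,\|d^N\|\le4$.*

**Proof:** In polar coordinates $(r,\theta)$, at $r=1$, we have

$$\phi=-\tau,\quad\phi_r=\tau,\quad\phi_{rr}=1-2\tau,\qquad q=\tau,\quad q_r=3-\tau.$$

In the orthonormal radial and tangential frame, it follows that

$$\nabla\phi=\begin{pmatrix}\tau\\-\sin\theta\end{pmatrix},\quad\nabla q=\begin{pmatrix}3-\tau\\ \sin\theta\end{pmatrix},\quad H:=\nabla^2\phi=\begin{pmatrix}1-2\tau&2\sin\theta\\2\sin\theta&2\tau-1\end{pmatrix}.$$

Put $d=-\nabla f(x)$. In this frame $z+d_z=(\cos\theta,\sin\theta)$, which is the point with angle $2\theta$. Thus $x+d=X(2\theta,\lambda w)$. Using $\sin^2\theta=\tau(2-\tau)$, we find

$$\begin{gathered}\|d_z\|^2=2\tau,\qquad\nabla q^Td_z=-\tau,\qquad H^2=(1+4\tau)I,\\ Hd_z=(3\tau,-\sin\theta)^T,\qquad d_z^THd_z=-2\tau(1+\tau).\end{gathered}\tag{5.4}$$

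The linearization of $g_1$ vanishes at $d$. That of $g_2$ equals $1000(\beta-1)w^2$, where $\beta=2\lambda-0.9\lambda^2\in(1,1.1)$. The other constraints hold strictly by (5.2). So $d$ solves (2.1), with zero multipliers and active set $\{1\}$.

The $t$-row of (2.2) gives $y^N=0$. The other rows have the unique solution

$$\begin{gathered}d_z^N=H^{-1}d_z=\frac{(3\tau,-\sin\theta)^T}{1+4\tau},\qquad d_t^N=-\tau-\nabla q^Td_z^N=-\frac{\tau(8+2\tau)}{1+4\tau},\\ d_w^N=-w,\qquad d_v^N=-w^2,\qquad d_u^N=0.\end{gathered}$$

Consequently,

$$\|d_z^N\|\le\min\{\|d_z\|,1\},\qquad\tau\le-d_t^N\le\min\{8\tau,3\}.\tag{5.5}$$

This gives $\|d^N\|^2\le12$, and clearly $\|d\|^2\le6$. Finally, $\|(d_z^N,d_t^N)\|^2\le65\|d_z\|^2$, $|d_w^N|=M|d_w|$ and $|d_v^N|\le M|d_v|$. Hence (3.1) holds. □

**Lemma 5.3** *Under (5.3), rule (S1) selects $s=d$, and this step strictly decreases $F$. If $|\theta|\le w/(5M)$, the iteration is expanding.*

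**Proof:** Let $p=\nu d+(1-\nu)d^N$ with $0\le\nu\le0.9$. Put $E=\tau+w^2>0$ and $\zeta=\nabla f(x)^Tp-\tau$. We have $\|p_z\|^2\le2\tau$, $|p_w|\le w$, $|p_v|\le w^2$ and $\|H\|\le3$. Therefore

$$|\zeta|\le3E,\qquad|p^TGp|\le6E.$$

Only $g_1$ can be violated at $x$, and its linearization at $\alpha p$ is $-(1-\alpha)\tau$. Hence $\Delta F_l(x;\alpha p)\ge\alpha\zeta$ for every $\alpha\le1$. By (5.5), the linearization of $g_2$ at $p$ is

$$1000\{(1-\nu)d_t^N+(\nu\beta-1)w^2\}\le-100\tau-10w^2\le-10E.$$

Thus $\Delta F_l(x;p)\ge\zeta+10E\ge7E$. Since $\|p\|\le4\le\delta$, there are two cases.

Case (i): $p^TGp\le0$. Then $\alpha(p)=1$ and $\Delta F_q(x;p)\ge7E-3E>0$.

Case (ii): $p^TGp>0$. Then $\alpha=\alpha(p)=-\Delta F_l(x;p)/p^TGp<0$, and

$$\Delta F_q(x;\alpha p)\ge\alpha\zeta+\tfrac12|\alpha|\Delta F_l(x;p)\ge|\alpha|(3.5E-3E)>0.$$

The right-hand side of (3.4) is negative, so every $\nu\le0.9$ is rejected.

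For $\nu=1$ we have $\Delta F_l(x;d)=-\|d\|^2-\tau$, and $d^TGd\le\|d\|^2$ by (5.4). So $\alpha(d)=1$, and (S1) selects $s=d$.

At both $x$ and $x+d$, the penalty for $g_1$ cancels $\phi$ exactly, and the other penalties vanish. The remaining terms of $f$ are quadratic, so the model is exact for them. With (5.4), we obtain

$$A\ge\tfrac12(1-\lambda)(1-\lambda^2)w^2\ge\frac{w^2}{2M^2},\qquad P=A+\tau(4+\tau)\le A+3\theta^2.$$

If $|\theta|\le w/(5M)$, then $P\le\frac{31}{25}A<\frac43A$. □

**Lemma 5.4** *There is a nonempty open set of starting points for which $x_1=\hat x$, $F(x_1)<F(x_0)$, and (5.3) holds at $k=1$. On this set, $G_0$ is not modified and $\|\nabla^2\phi\|\le3$.*

**Proof:** Take $x_0=((1,0),0,1,V,0)$ with $V$ large, and put $d=\hat x-x_0=-Ve+O(1)$. The linearizations of $g_1$ and $g_2$ at $d$ equal $3(1-\cos\theta_1)>0$ and $100$. Those of $g_3,\dots,g_{10}$ vanish. The stationarity equation of (2.1) is

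$$\sum_{j\ge3}y_jc_j=-d-\nabla f(x_0)=\lambda^2Ve+O(1).$$

Its solution is $y_j=\lambda^2V/8+O(1)>0$. Hence $d_0=d$ and $J_0=\{3,\dots,10\}$. The eight active gradients form a basis, so (2.2) is nonsingular and $d_0^N=d$.

For large $V$, we have

$$d^TG_0d=(1-\lambda^2)V^2+O(V)<\|d\|^2,\qquad\|d\|>1,\qquad F(\hat x)<f(x_0).$$

By (4.1), $\alpha_0(d)=1$. So $s_0=d$, this step is accepted, and $\delta_1\ge50\|d\|\ge4$. Only affine constraints have nonzero multipliers, so $G_1=\nabla^2f(\hat x)$ and $\rho_1=\rho_2=1$.

The strict inequalities above persist in a neighborhood of $x_0$, again with $d=\hat x-x_0$. The last assertion follows from $\|\nabla^2\phi(1,0)\|=1$. □

**Theorem 5.1** *For every $M\ge10$, in particular for $M=10^5$, there is a problem in eight variables with the following properties. Its objective is a polynomial of degree six, and its ten inequality constraints are polynomials of degree at most three. From every starting point in a nonempty open set, Algorithm TRSQP with (S1)–(S3) generates a run such that:*

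**(1)** *Assumption 4.1 holds, no Hessian is modified, and every step strictly decreases $F$.*

**(2)** *The accumulation points form a circle. One of them is a KKT point, and all the others are infeasible.*

**(3)** *$\limsup_{K\to\infty}K^{-1}\#\{k<K\mid g_1(x_k)\le-1\}\ge\frac12-\frac1M$.*

*Consequently, the factor $1/2$ in Theorem 4.1 cannot be replaced by a smaller constant independent of $M$.*

**Proof:** First consider (5.1) under (S3′), starting in the set of Lemma 5.4. We show by induction that (5.3) holds for all $k\ge1$, with

$$x_k=X(\theta_k,\lambda^{k-1}).$$

Lemmas 5.2 and 5.3 and (5.2) preserve every part of this statement except the bound on the radius. By Lemmas 5.1 (1) and 5.3, the first $m_i$ iterations of block $i$ double the radius. Each of the other $m_i$ iterations at worst halves it. Hence $\delta_k\ge\delta_{k_i}\ge4$ for $k_i\le k\le k_{i+1}$, which completes the induction.

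The algorithm never stops, because $x_0$ is infeasible and, for $k\ge1$, $y_{k+1}=0$ while $\nabla f(x_k)\ne0$. The penalty parameters keep the values they receive at iteration 0. Thus (1) holds.

By Lemma 5.1 (3), the accumulation points are exactly the points $X(\theta,0)$. The point $X(0,0)$ is feasible and has $\nabla f=0$. At the other points, $g_1=\cos\theta-1<0$. This proves (2), and (3) follows from Lemma 5.1 (2).

It remains to pass from (S3′) to (S3). Let $W$ be an orthogonal $8\times8$ matrix with entries $\pm1/\sqrt8$, that is, a normalized Hadamard matrix. Define

$$\tilde f(x)=10^{-3}f(Wx),\qquad\tilde g_j(x)=10^3g_j(Wx).$$

With $\tilde D_k=10^{-3}I$ and $\tilde\rho_j=10^{-6}\rho_j$, the penalty function and its models are multiplied by $10^{-3}$, and the multipliers by $10^{-6}$. The iterates become $W^Tx_k$, and the $\tilde\rho_j$ obey (S3).

Since $\|\nabla^2\phi\|\le3$ along the run,

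$$|(W^TG_kW)_{ii}|\le\tfrac28\cdot3+\tfrac58(1-\lambda^2)<1.$$

The diagonal entries of $\tilde G_k=10^{-3}W^TG_kW$ are therefore below $10^{-3}$ in modulus. So (S3) does select $\tilde D_k=10^{-3}I$, and the transformed problem has all the stated properties. □

**Remark 5.1** The constraint $g_2$ serves only to steer (S1), and $g_3,\dots,g_{10}$ serve only to map an open set to $\hat x$. At $X(0,0)$ the active gradients are linearly independent, but strict complementarity fails.

This degeneracy is not needed for the orbit itself. Delete $g_2,\dots,g_{10}$, make $g_1$ an equality, and start at $\hat x$ with Hessian $\nabla^2f(\hat x)$ and radius 4. The same computations give the same orbit for $D_k=I$, $\rho_1=1$ and $s_k=d_k$. The KKT point $X(0,0)$ then has a nonsingular reduced Hessian. □

## 6. Local Property at Saddle Points

The example relies on exact cancellation in the data. With the full freedom of Step 3, no special data are needed. In this section $J_I=\emptyset$, and $g$ denotes the vector of constraints.

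**Assumption 6.1** *The pair $(x^*,y^*)$ satisfies the KKT conditions, and $\nabla g(x^*)$ has full column rank. The form $Q(p)=\frac12p^T\nabla_x^2L(x^*,y^*)p$ is nondegenerate and indefinite on $T=\ker\nabla g(x^*)^T$.*

Define

$$h(p)=\left(\tfrac12p^T\nabla^2g_j(x^*)p\right)_{j\in J_E},\qquad\psi(b)=y^{*T}b+\sum_j\rho_j|b_j|.$$

The map $h$ vanishes on $T$ exactly when the second fundamental form of the feasible manifold vanishes at $x^*$. If $\rho_j>|y_j^*|$ for all $j$, then $\psi(b)>0$ for $b\ne0$.

**Theorem 6.1** *Let Assumption 6.1 hold.*

**(1)** *Suppose that $h$ vanishes on $T$ and $\rho_j>|y_j^*|$ for all $j$. Then every run which satisfies Assumption 4.1 and accumulates at $x^*$ converges to $x^*$.*

**(2)** *Suppose that $h$ does not vanish identically on $T$ and that the $\rho_j$ are sufficiently large. Then there are $\gamma$ and $M$ with the following property. For every $\delta_0>0$, every neighborhood of $x^*$ contains a run, with $D_k=\gamma I$ and unmodified Hessians, which accumulates both at $x^*$ and at an infeasible point. This run satisfies Assumption 4.1 if $F$ has bounded level sets.*

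**Proof:** (1) Note that $\sigma(x^*)=0$. Suppose that a subsequence of non-expanding iterations has $x_k\to x^*$. Along it, $s_k\to0$, and (4.2) and (4.3) give

$$c\|s_k\|^2\le c'\sigma_k\|s_k\|\le\tfrac14P_k<P_k-A_k\le C\|h(s_k)\|+o(\|s_k\|^2).$$

Hence $\sigma_k=O(\|s_k\|)$. Moreover, along a further subsequence, $s_k/\|s_k\|\to p$ with $h(p)\ne0$. In particular, $p\notin T$.

The multiplier at $x^*$ is unique, so $y^{SD}_{k+1}\to y^*$. Then (4.1) and Lemma 4.1 give $g(x_k)=O(\sigma_k^2)=O(\|s_k\|^2)$. It follows that

$$\Delta F_q(x_k;s_k)/\|s_k\|\to\psi(\nabla g(x^*)^Tp)>0,$$

which contradicts $P_k>0$.

So there is a closed ball around $x^*$ in which all but finitely many iterations are expanding. By Assumption 6.1, we may take it to contain no other KKT point. Suppose that the run leaves this ball infinitely often. Along the iterations that leave it, Lemma 4.2 (2) gives $\sigma_k\to0$. Lemma 4.1 then gives $x_k\to x^*$ and $s_k\to0$ along these iterations, which is absurd. Since the ball can be arbitrarily small, the run converges to $x^*$.

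(2) Normalize $x^*=0$ and $f(0)=0$. The set $\{p\in T\mid Q(p)<0\}$ is open in $T$, so it contains a vector $e_-$ with $Q(e_-)=-1$ and $h(e_-)\ne0$. Choose $e_+\in T$ conjugate to $e_-$ with $Q(e_+)=1$. Take the $\rho_j>|y_j^*|$ so large that

$$\kappa:=1/\psi(h(e_-))\le1/100.\tag{6.1}$$

The numbers $\mu_\pm=1/(1\mp\sqrt\kappa)$ satisfy

$$(\mu_\pm-1)^2=\kappa\mu_\pm^2,\qquad0.8<\mu_-^2<1<\mu_+^2<1.25,\qquad\mu_+\mu_->1.$$

We will choose a small $\epsilon\in(0,0.1]$, then $\gamma\ge1$, then $M$, and finally a small scale $\bar r$. In this proof, $\lambda=1-\epsilon$.

*The points.* Let $\Pi$ be the orthogonal projection onto $T$, and let $\xi(p,b)$ be the local inverse of $x\mapsto(\Pi x,g(x))$. Then

$$\xi(p,b)=p+O(\|p\|^2+\|b\|),\qquad F(x)=Q(x)+\psi(g(x))+o(\|x\|^2).$$

For scalars $u,w$ with $r=\sqrt{u^2+w^2}$ small, we have, uniformly in $|t|\le1$,

$$F\big(\xi((1-t)ue_-+(1+t)we_+,\ \kappa u^2h(e_-))\big)=w^2+2tr^2+t^2(w^2-u^2)+o(r^2).$$

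By the intermediate value theorem, this equals $w^2$ for some $t=o(1)$. We thus obtain points $Z(u,w)$ with

$$Z=ue_-+we_++o(r),\qquad g(Z)=\kappa u^2h(e_-),\qquad F(Z)=w^2.\tag{6.2}$$

Put $x_k=Z(u_k,w_k)$ and $s_k=x_{k+1}-x_k$, where $w_k=\lambda^k\bar r$ and $u_0=\bar r$. The sequence $u_k$ evolves in cycles $i=0,1,\dots$. In cycle $i$, we multiply $u$ by $\mu_-$ for $2^i$ iterations, and then by $\mu_+$ until $u\ge\bar r$. The second phase takes at most $2^i$ iterations, and $u_k\le\mu_+\bar r$ always.

At the ends of the first phases, $x_k\to0$. At the starts of the cycles, $\|g(x_k)\|\ge\kappa\bar r^2\|h(e_-)\|$. So the sequence has the required accumulation points. All $x_k$ are infeasible and $F(x_k)$ decreases. It remains to verify Steps 1 and 3. All error terms below are uniform as $\bar r\to0$.

*The subproblems.* Take $G_0=\nabla_x^2L(x_0,y^*)$. The matrix of (2.2) is uniformly nonsingular near $(0,y^*)$, and $r_{k+1}/r_k\in[\frac12,2]$. By induction,

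$$d_k^N=O(r_k),\qquad y_{k+1}=y^*+O(r_k),\qquad G_k=\nabla_x^2L(0,y^*)+o(1).$$

The KKT conditions of (2.1) give $y^{SD}_{k+1}=y^*+O(r_k)$ and

$$d_k=-\gamma^{-1}\Pi\nabla_x^2L(0,y^*)x_k+o(r_k).$$

By nondegeneracy, $cr_k/\gamma\le\|d_k\|\le Cr_k/\gamma$ for small $\bar r$, with $c$ and $C$ independent of $\gamma$. Since $s_k=O(r_k)$, both (3.1) and (3.3) hold for large $M$. Assumption 4.1 (1) and (3) hold as well.

*Condition (3.4).* We drop the index $k$. For $p=O(r)$, expanding $L(\cdot,y^*)$ gives

$$F_q(x;p)=Q(x+p)+\psi(g(x)+\nabla g(x)^Tp)+o(r^2).$$

Since $\psi\ge0$, there is $C_1$ independent of $\epsilon$ and $\gamma$ such that

$$-\Delta F_q(x;\alpha d)\le u^2+C_1r^2/\gamma+o(r^2)\qquad(0\le\alpha\le1).\tag{6.3}$$

Let $\mu\in\{\mu_-,\mu_+\}$ be the current factor, and put $b=g(x)+\nabla g(x)^Ts$. By (6.2) and $\kappa\mu^2=(\mu-1)^2$,

$$b=g(x+s)-h(s)+o(r^2)=h((\mu-1)ue_-)-h((\mu-1)ue_--\epsilon we_+)+o(r^2).$$

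So $0\le\psi(b)\le0.1u^2+C_2\epsilon^2w^2+o(r^2)$, with $C_2$ independent of $\epsilon$ and $\gamma$. Moreover,

$$A=(2\epsilon-\epsilon^2)w^2,\qquad P=A+\mu^2u^2-\psi(b)+o(r^2).\tag{6.4}$$

Choose $\epsilon$ with $(1+C_2)\epsilon\le1$ and $|\log\lambda|\le|\log\mu_-|/64$, and take $\gamma\ge C_1/\epsilon$. Then $P\ge0.7u^2+\epsilon w^2+o(r^2)$. Half of the bound in (6.3) is at most $0.55u^2+\frac12\epsilon w^2+o(r^2)$. Thus (3.4) holds for small $\bar r$.

*Condition (3.2).* If $u^2\le\epsilon w^2/5$, then (6.4) gives $P\le\frac54A+o(w^2)\le\frac43A$, so the iteration is expanding. The indices in cycle $i$ satisfy $2^i-1\le k<2^{i+2}$. A non-expanding iteration in that cycle therefore has

$$\sqrt{\epsilon/5}\ \lambda^{2^{i+2}}\le u_k/\bar r\le\mu_+.$$

In each phase, $\log u$ moves monotonically by at least $|\log\mu_-|$ per iteration. Hence cycle $i$ has at most $2^i/8+O(1)$ non-expanding iterations.

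Summing over the cycles, at most $k/4+O(\log(k+2))$ of the first $k$ iterations are non-expanding. Therefore

$$\delta_k\ge\delta_0\,2^{k/2-O(\log(k+2))}\ge c\,\delta_0,$$

with $c$ independent of $\bar r$. Since $s_k=O(\bar r)$, condition (3.2) holds for small $\bar r$. □

**Remark 6.1** Large penalty parameters are used only for (6.1). Suppose that $h(p_0)\ne0$ for some $p_0\in T$ with $Q(p_0)=0$. Then any $\rho_j>|y_j^*|$ will do, since $e_-$ can be taken with direction close to $p_0$. □

**Remark 6.2** Part (2) applies, for example, to minimizing a quadratic form on the unit sphere. Any unit eigenvector whose eigenvalue is simple and neither smallest nor largest can serve as $x^*$. □

## 7. Concluding Remarks

Under the assumptions of [9], asymptotically at least half of the iterates are close to the KKT set. No better constant holds uniformly in $M$, even for polynomial data and the published rules. A non-KKT accumulation point requires both nonlinear constraints and unbounded radii, so a cap on the radius removes the failure.

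These results concern infinite runs in exact arithmetic. With a positive stopping tolerance, the run of Section 5 would stop near its KKT accumulation point, and we do not claim that this example survives perturbation of its data. Theorem 6.1 (2) needs no special data, but it chooses its own steps and parameters. Whether the rules (S1)–(S3) give only KKT accumulation points for generic data remains open.
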